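# Translation Invariance of Scattering-maxp Network by Energy Summation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scattering-maxp network of Ki and Hur inserts a continuous max-pooling operator into every layer of Mallat's scattering network. Their main theorem says that its outputs become translation invariant as the depth tends to infinity. Their proof combines an energy bound, a commutation rule and a Fourier estimate, and it relies on a pooling inequality stated without proof.

In this paper, we show that the energy bound alone gives the theorem, with no decay assumption on the low-pass kernel and no restriction on the translation. The pooling inequality takes one line once a missing square is restored in the condition on the pooling factor. A separate short argument proves the theorem under the condition exactly as printed.

## 1 Introduction

Convolutional neural networks extract features by alternating convolutions, nonlinearities and pooling. The **scattering network** of Mallat [1] models the first two operations by fixed wavelets and the modulus. It becomes translation invariant as its averaging window grows [1, 4]. Wiatowski and Bölcskei [2] add Lipschitz pooling operators and obtain invariance as the depth grows. Ki and Hur [3] adapt that argument to max-pooling in their **scattering-maxp network**. We know of no other proof of their theorem.

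Our proof rests on one observation. The outputs of all layers together carry no more energy than the input, so the output of the $m$-th layer tends to zero. This holds both for an input and for its translate, so the difference of the two outputs tends to zero.

The summation of energies over layers is not new. It is due to Mallat [1, proofs of Proposition 2.5 and Theorem 2.6], and [2, Proposition 1] gives the summability for Lipschitz pooling. Getter [5, Section 1.1] explicitly records the vanishing of the layer outputs for networks without pooling. Our contribution is to notice that this fact replaces the rest of the proof in [3], and to settle the pooling step that is left unproved there.

We write $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the norms on $\mathbb R^d$, $|E|$ for the Lebesgue measure of a set $E$, and $\chi_E$ for its indicator function. We let $T_cf(x):=f(x-c)$ and $\hat f(\omega):=\int f(x)e^{-i\langle x,\omega\rangle}dx$.

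## 2 Scattering Network with Max-pooling

### 2.1 Wavelets and Paths

Fix $J\in\mathbb Z$, a wavelet $\psi\in L^2(\mathbb R^d)$, a low-pass kernel $\phi$ and a set $G^+$ of orthogonal matrices. Let
$$\psi_{j,r}(x):=2^{dj}\psi(2^jr^{-1}x),\qquad \phi_{2^J}(x):=2^{-dJ}\phi(2^{-J}x),$$
and let $\Lambda_J^1:=\{(j,r): j\in\mathbb Z,\ j>-J,\ r\in G^+\}$. A **path** of length $m$ is an element of $\Lambda_J^m:=(\Lambda_J^1)^m$. The only path of length $0$ is $\emptyset$. Throughout the paper we assume
$$\|\phi_{2^J}*u\|_2^2+\sum_{\lambda\in\Lambda_J^1}\|\psi_\lambda*u\|_2^2\le\|u\|_2^2\qquad\text{for all real }u\in L^2(\mathbb R^d).\tag{1}$$
In [3], (1) is assumed with equality.

### 2.2 Continuous Max-pooling and Pooling Factor

We recall the construction in [3]. All boxes are compact, have positive measure, and have sides parallel to the coordinate axes.

**Definition 1.** A **plate** is a box $E\subset\mathbb R^d$ cut into non-overlapping boxes $E^{(1)},\dots,E^{(N)}$, called its sub-plates. We denote by $L^\infty(E)$ the bounded real functions that vanish outside $E$.

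When a plate is translated or dilated, its sub-plates move with it. In [3] the sub-plates are also congruent and $0\in E$. We need neither property.

**Definition 2.** The **continuous max-pooling** of a bounded function $g$ on the plate $E$, with factor $S>0$, is
$$\mathrm Pg(x):=\sum_{i=1}^N\|g\chi_{E^{(i)}}\|_\infty\,\chi_{E^{(i)}}(Sx).$$

**Definition 3.** For $f\in L^\infty(D)$, let $\tilde U[\emptyset]f:=f$, with plate $D$. If $\tilde U[p]f$ has plate $E$, we pool on $E$ to define
$$\tilde U[(p,\lambda)]f:=\mathrm P\big(|\psi_\lambda*\tilde U[p]f|\big),$$
which has plate $E/S$. The **output** along $p$ is $\tilde S_J[p]f:=\phi_{2^J}*\tilde U[p]f$. The network of $T_cf$ is built in the same way from the plate $D+c$.

Each function $g=|\psi_\lambda*\tilde U[p]f|$ is bounded by the Cauchy–Schwarz inequality, and lies in $L^2(\mathbb R^d)$ by (1).

The definition of $\mathrm P$ in [3] requires $S>(|E|\,\|g\|_\infty/\|g\|_2)^{1/d}$ whenever a function $g$ is pooled on a plate $E$. We write this in a slightly weaker form, which also makes sense for $g=0$:
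$$|E|\,\|g\|_\infty\le S^d\|g\|_2.\tag{2}$$
It is asserted in [3] that this requirement implies $\|\mathrm Pg\|_2\le\|g\|_2$. The implication is false. Take $E=[0,1]$, $N=1$ and $g=\chi_{[0,1/4]}$. Then $S=3$ is permitted, but $\mathrm Pg=\chi_{[0,1/3]}$. The intended condition is presumably
$$|E|\,\|g\|_\infty^2\le S^d\|g\|_2^2.\tag{3}$$
We treat both conditions. We say that a network satisfies (2) or (3) if each of its pooling steps does.

## 3 Translation Invariance of Scattering-maxp Network

The result to be proved is the following.

**Result 1** (Ki and Hur [3, Theorem 1]). *Assume equality in (1), and let the networks be defined with a single pooling factor $S$. Let $f\in L^\infty(D)$ and $0\in D+c$, and assume that $|\hat\phi(\omega)||\omega|$ is essentially bounded. Then*
$$\lim_{m\to\infty}\sum_{p\in\Lambda_J^m}\|\tilde S_J[p]f-\tilde S_J[p]T_cf\|_2^2=0.\tag{4}$$

We first take the corrected condition (3). Here the pooling factor may vary from one step to another.

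**Theorem 1.** *Let $f\in L^\infty(D)$ and $c\in\mathbb R^d$, and suppose that the networks of $f$ and $T_cf$ satisfy (3). Then*
$$\sum_{m=0}^\infty\sum_{p\in\Lambda_J^m}\|\tilde S_J[p]f-\tilde S_J[p]T_cf\|_2^2\le4\|f\|_2^2.$$
*In particular, (4) holds.*

*Proof.* At each pooling step, $\mathrm Pg$ vanishes outside $E/S$ and is at most $\|g\|_\infty$ almost everywhere. Hence, by (3),
$$\|\mathrm Pg\|_2^2\le S^{-d}|E|\,\|g\|_\infty^2\le\|g\|_2^2.\tag{5}$$
Let $W_m:=\sum_{p\in\Lambda_J^m}\|\tilde U[p]f\|_2^2$. Applying (1) to $u=\tilde U[p]f$, using (5) and summing over $p\in\Lambda_J^m$, we get
$$\sum_{p\in\Lambda_J^m}\|\tilde S_J[p]f\|_2^2+W_{m+1}\le W_m.\tag{6}$$
Since $W_0=\|f\|_2^2$, every $W_m$ is finite, and (6) telescopes to
$$\sum_{m=0}^\infty\sum_{p\in\Lambda_J^m}\|\tilde S_J[p]f\|_2^2\le\|f\|_2^2.$$
The same bound holds for $T_cf$. The claim follows from $\|a-b\|_2^2\le2\|a\|_2^2+2\|b\|_2^2$. $\square$

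The proof in [3] begins with (6), but discards the output term and keeps only $W_{m+1}\le W_m$. It then has to commute pooling with translation, apply Plancherel's theorem and estimate a Fourier multiplier using the decay of $\hat\phi$. Keeping the output term removes all three steps. Note also that (3) enters only through (5), so any pooling factors for which (5) holds will do.

We now take the printed condition (2). The proof is independent of Theorem 1. It uses the familiar principle that a wavelet transform does not decay at a jump as the scale becomes finer (see, e.g., [6]).

**Theorem 2.** *Let $f\in L^\infty(D)$, and suppose that its network satisfies (2) with a single factor $S$. Then $\tilde U[p]f=0$ for every nonempty path $p$. In particular, (4) holds whenever the networks of $f$ and $T_cf$ satisfy (2) with a single factor.*

*Proof.* It suffices to show that $u:=\tilde U[\lambda]f$ is zero for each $\lambda\in\Lambda_J^1$. This is clear if $\psi=0$. Otherwise, fix $r\in G^+$ and let $\theta(x):=\psi(r^{-1}x)$, so that $\theta\ne0$.

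Let $O:=(0,\infty)^d$ and $\partial:=\partial_1\cdots\partial_d$. The indicator of a box is a.e. a signed sum of the functions $\chi_{w+O}$ over its vertices $w$. Hence
$$u=\sum_w\alpha_w\chi_{w+O},\qquad \partial u=\sum_w\alpha_w\delta_w,$$
where $w$ runs over finitely many distinct points of $E:=D/S$. Fix one of these points $v$, and let $F_j(y):=(\psi_{j,r}*u)(v+2^{-j}y)$.

By (1), $\|\psi_{j,r}*u\|_2\to0$ as $j\to\infty$. By (2), it follows that $\|F_j\|_\infty\to0$, so $\partial F_j\to0$ as distributions. On the other hand,
$$\partial F_j=\sum_w\alpha_w\,\theta\big(\cdot+2^j(v-w)\big)\longrightarrow\alpha_v\theta,$$
because the terms with $w\ne v$ tend to zero in $L^2$ on bounded sets. Thus $\alpha_v=0$ for every $v$, and $u=0$. $\square$

Result 1 therefore follows from Theorem 1 alone under the corrected condition, and from Theorem 2 alone under the printed one. Neither proof uses $0\in D+c$ or the decay of $\hat\phi$.

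A function $g=|\psi_\lambda*u|$ need not vanish outside its plate $E$, so one may prefer to impose (2) or (3) on $g\chi_E$ instead. Both theorems remain true. For Theorem 1, note that $\mathrm Pg=\mathrm P(g\chi_E)$, so $\|\mathrm Pg\|_2\le\|g\|_2$ still holds. For Theorem 2, orient the axes so that $\theta$ is not a.e. zero on $O$. If $v+O$ meets $E$, then $y\mapsto v+2^{-j}y$ maps any bounded subset of $O$ into $E$ for large $j$. Hence $F_j\to0$ locally uniformly on $O$, and $\alpha_v=0$ as before. The remaining orthants $w+O$ miss $E$, so again $u=0$.

## 4 Examples

The proof of Theorem 2 works equally well with (3) in place of (2). Thus one factor can serve all scales $j>-J$ only if every layer after the input vanishes, and the literal setting of Result 1 is degenerate. Theorem 1 also covers two settings in which every input is allowed.

**Path-dependent factors:** At each step, take $S>1$ large enough for (3). This is possible because each pooled function is bounded and square integrable. Theorem 1 then applies to the full wavelet family.

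**Finitely many band-limited wavelets:** The proof of Theorem 1 does not use the dilation structure of the filters, so we may keep only finitely many of them. Suppose that each remaining $\hat\psi_\lambda$ vanishes outside a set of measure at most $M$. By Fourier inversion and the Cauchy–Schwarz inequality, every pooled function satisfies $\|g\|_\infty^2\le(2\pi)^{-d}M\|g\|_2^2$. Hence any single factor $S>1$ with $S^d\ge(2\pi)^{-d}M|D|$ satisfies (3) for all $f\in L^\infty(D)$.

The argument in [3] also bounds the sum in (4) by a constant times $|c|^2S^{-2m}\|f\|_2^2$, although this is not part of Result 1. In the setting of Result 1, Theorem 2 shows that the sum is zero for $m\ge1$. For finitely many wavelets, that Fourier estimate gives a rate that Theorem 1 does not.

## 5 Conclusions

We proved the translation invariance of the scattering-maxp network by summing one energy inequality over the layers. We proved the pooling inequality under the corrected condition on the pooling factor, and we treated the printed condition directly. Both proofs give (4) with any second input in place of $T_cf$. The limit therefore reflects the decay of the deep outputs, and does not depend on any property of translations.
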